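# Superlinear Speed-Up in Parallel Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel bandit algorithms are usually judged by how closely they match a sequential learner with the same number of queries. We ask whether they can do better. A master controlling $P$ processors gives up feedback within a round, but it sees $P$ contexts before committing to any action. We construct a problem with standard Gaussian noise in which two processors have worst-case regret $O(\sqrt N)$ after $N$ queries, while every sequential learner has regret $\Omega(N/\log N)$. We then bound this advantage by black-box reductions from parallel to sequential learning. Over finite classes $\mathcal F$, the largest possible speed-up is $\tilde\Theta(P\log|\mathcal F|)$ rather than $P$. For arbitrary classes it is at most exponential, and it can be exponential. For linear rewards in dimension $d$, the advantage is confined to a factor $1+\eta$ and an additive burn-in $\tilde O(Pd/\eta)$.

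## 1 Introduction

Laboratories and online platforms run many experiments at once to save time. The drawback is that an experiment cannot use the outcomes of the others in its batch. Chan et al. (2021) study this drawback for contextual bandits. They show that $P$ processors running for $T$ rounds match the regret guarantees of one processor running for $TP$ rounds, up to a burn-in proportional to $P$. They call this a perfect speed-up.

Is a perfect speed-up the best possible? If all processors receive the same context, a sequential learner can imitate the parallel one, and Chan et al. use this fact in their lower bounds. Their model also allows different contexts, however, and their linear algorithms inspect all $P$ contexts before making any query. A sequential learner cannot do this. Each protocol therefore has information that the other lacks.

The extra information might seem worthless in the worst case, since the adversary can always repeat one context $P$ times. We show that it can be decisive. Write $V(T,P)$ for the minimax regret of $P$ processors over $T$ rounds. Informally, our bounds read

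$$
V(TP,1)\le\tilde O\big(\log|\mathcal F|\cdot V(T,P)+\sqrt{TP}\big)
\quad\text{and}\quad
V(TP,1)\le(1+\eta)V(T,P)+\tilde O(Pd/\eta)
$$

for finite and linear classes respectively. Our contributions are the following.

- We show that a second processor can change the regret rate from $N/\log N$ to $\sqrt N$. The parallel guarantee holds for every sequence of contexts, and the sequential lower bound holds for i.i.d. contexts.
- We determine the largest speed-up over finite classes, up to logarithmic factors, for every $P\ge2$.
- We show that parallelism can reduce the number of queries exponentially, but never makes an unlearnable problem learnable.
- For linear rewards, with any parameter set and any family of contexts, we bound the benefit of parallelism by a burn-in. It has the same order as the burn-in by which Chan et al. bound its cost.

### 1.1 Related Work

In the batched models of Han et al. (2020), Ruan et al. (2021) and Yu and Oh (2026), an action cannot depend on later contexts. The same holds under delayed feedback (Levy et al., 2025), and trivially in parallel optimization over a fixed domain (Takeno and Iwazaki, 2026). A learner in these models is a restricted sequential learner, so our question does not arise.

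Advance information is known to help in transductive online learning (Ben-David et al., 1997) and in reinforcement learning with lookahead (Merlis, 2026). Our separations use only one context of lookahead, and that context carries no information about the reward function. We know of no earlier separation of this kind for parallel bandits, or general bound on its size.

The closest antecedent of our first reduction is the decision-estimation framework (Foster et al., 2021, 2023), whose upper and lower bounds also differ by an estimation complexity. Its lower bounds run an algorithm against a reference model. We use that device as an algorithm, with a reference that changes over time. The change of measure in Theorem 2 is used for non-contextual learnability by Chen et al. (2024) and Hanneke and Wang (2025).

Our linear reduction combines the reward queues of Joulani et al. (2013) with Gaussian data thinning (Neufeld et al., 2024). Our examples combine suboptimal actions that encode the optimum (Amin et al., 2011) with matched-pair designs and one-time pads.

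### 1.2 Preliminaries

A *problem* consists of a class $\mathcal F$ of functions $\mathcal X\to[-1,1]$, a family of nonempty countable subsets of $\mathcal X$ called *contexts*, and a noise level $R>0$. An *environment* consists of $f_\star\in\mathcal F$ and an array of contexts $(\mathcal X_{t,p})$. Both are fixed in advance and hidden from the learner.

In round $t$ the master sees $\mathcal X_{t,1},\dots,\mathcal X_{t,P}$ and selects all the actions $x_{t,p}\in\mathcal X_{t,p}$. It then observes $r_{t,p}=f_\star(x_{t,p})+R\xi_{t,p}$, where the $\xi_{t,p}$ are independent standard Gaussians. An algorithm specifies the conditional law of each batch given the history and the current contexts. The **minimax parallel regret** is

$$
V(T,P)=\inf_{\text{algorithms}}\ \sup_{\text{environments}}\ 
\mathbb E\sum_{t=1}^T\sum_{p=1}^P\Big(\sup_{x\in\mathcal X_{t,p}}f_\star(x)-f_\star(x_{t,p})\Big).
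$$

Thus $V(T,P)$ and $V(TP,1)$ concern the same environments and the same number of queries.

Algorithms know the problem and the horizon, and we place no limit on computation. The symbols $\lesssim$, $O$ and $\Omega$ hide universal constants, and a tilde also hides logarithms. We write $\mathcal N(\mathcal F,\alpha)$ for the sup-norm covering number and $\|x\|_U^2=x^\top Ux$.

## 2 Sequentializing Contextual Bandits

A sequential learner cannot give a parallel algorithm $\mathcal A$ the next $P$ contexts. It can, however, ask what $\mathcal A$ would do on $P$ copies of the current context, and play one of the proposed actions. The difficulty is that $\mathcal A$ then expects $P$ rewards. Algorithm 1 advances $\mathcal A$ only occasionally, using rewards simulated by a forecaster.

> **Algorithm 1: Replay**
>
> **Input:** a $T$-round, $P$-processor algorithm $\mathcal A$, a block length $m$, and a forecaster that supplies reward densities $\hat p_i(\cdot\mid x)$ before each step $i$.
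>
> Start with an empty history $\mathcal H$. In each block of $m$ steps:
>
> 1. At each step $i$, observe $\mathcal X_i$. Draw a batch $(x_{i,1},\dots,x_{i,P})$ from $\mathcal A$, given $\mathcal H$ and the contexts $(\mathcal X_i,\dots,\mathcal X_i)$. Play a uniformly random member $x_i$, and give its reward to the forecaster.
> 2. At the end of the block, choose one of its steps $i$ uniformly. Append that step's contexts and batch to $\mathcal H$, with independent simulated rewards $\tilde r_p\sim\hat p_i(\cdot\mid x_{i,p})$.

The forecaster learns from $m/P$ real rewards for each reward it simulates. If this ratio exceeds its total error, then $\mathcal A$ is unlikely to notice the simulation. Running several copies and discarding those that fall behind gives a bound in expectation.

**Theorem 1.** *Let $N\ge2$, $\delta\in[1/N,1/2]$ and $\Lambda=1+\log\mathcal N(\mathcal F,R/\sqrt N)$. For every problem and all $T,P\ge1$,*

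$$
V(N,1)\lesssim\Big(\frac N{TP}+\Lambda\log\frac1\delta\Big)V(T,P)+(1+R)\sqrt N\log\frac1\delta+\delta N .
$$

If the class is too large for forecasting, we can instead simulate pure noise and run many copies.

**Theorem 2.** *Let $N\ge2$ and $J=\lceil4e^{TP/R^2}\log N\rceil$, and suppose every context has at most $K\le\infty$ actions. For all $T,P\ge1$,*

$$
V(N,1)\le\frac{2\lceil N/T\rceil}{P}V(T,P)+O\Big((1+R)\sqrt{N\min\{J,K\}\log J\log N}\Big).
$$

These bounds restrict where a superlinear speed-up can occur.

- For parametric classes, $\Lambda$ is logarithmic in $N$. If the sequential regret grows with an exponent above $1/2$, Theorem 1 shows that parallelism cannot lower that exponent.
- At constant accuracy and noise level, Theorem 2 shows that parallelism saves at most a factor $\tilde O(K)$ in queries. Large gains need many actions.
- Learnability does not depend on $P$. If $V(T,P)=o(T)$, Theorem 2 gives $V(N,1)=o(N)$. Conversely, running processors independently gives $V(T,P)\le PV(T,1)$.
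- For a fixed problem with $R=1$ and $V(T,2)=O(\sqrt T)$, taking $T=\lfloor\frac14\log N\rfloor$ gives $V(N,1)=O(N/\sqrt{\log N})$.

## 3 Sequentializing Linear Bandits

Now let $\mathcal F=\{x\mapsto\langle\theta,x\rangle:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is arbitrary. Assume $\|x\|\le L$ and $\|\theta\|\le S$, and put $\mathrm{snr}=(LS/R)^2$.

Here rewards can be simulated exactly. We store unused observations in a sufficient statistic $(W,Y)$ and withdraw fresh rewards from it. A small number of exploratory steps keeps the store from running out.

> **Algorithm 2: Linear Replay**
>
> **Input:** $\mathcal A$, $N=TP$ and $\eta\in(0,1]$. Set
> $$q=\frac1{(1+\eta)P},\qquad\beta=\log(2dN^2),\qquad u=\frac\eta{6P\beta},\qquad\lambda=\Big(\frac R{SN}\Big)^2 .$$
>
> Start with $U=W=\lambda I$, $Y\sim\mathsf N(0,\lambda R^2I)$ and an empty history $\mathcal H$. At step $i$:
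>
> 1. If some $x\in\mathcal X_i$ has $\|x\|^2_{U^{-1}}>u$, call the step *exploratory*. Play such an $x$, chosen by a fixed rule, and add $xx^\top$ to $U$. Otherwise draw a batch as in Algorithm 1, stack it as the rows of $X\in\mathbb R^{P\times d}$, and play a uniformly random row $x$.
> 2. On observing $r$, add $xx^\top$ to $W$ and $rx$ to $Y$.
> 3. If the step is not exploratory, replay it with probability $q$, as follows. Unless $X^\top X\prec W$, declare *failure* and halt. Draw
> $$\tilde r\sim\mathsf N\big(XW^{-1}Y,\ R^2(I-XW^{-1}X^\top)\big).$$
> Append the contexts, the batch and $\tilde r$ to $\mathcal H$. Subtract $X^\top X$ from $W$ and $X^\top\tilde r$ from $Y$.
>
> Halt after $T$ replays. After halting, play arbitrarily.

**Theorem 3.** *For every linear problem, all $T,P\ge1$ and all $\eta\in(0,1]$, with $N=TP$,*

$$
V(N,1)\le(1+\eta)V(T,P)+O\Big(\frac{Pd}\eta\log(2dN)\log(2+N^3\,\mathrm{snr})\Big).
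$$

- The comparison is with the problem's own minimax regret. It therefore covers parallel algorithms that exploit sparsity, low rank or the geometry of the contexts.
- Fix the problem and $P$. If $V(T,P)/\log^2T\to\infty$, then $\limsup_T V(TP,1)/V(T,P)\le1$. In the limit, parallelism does not even improve the leading constant.
- Every finite class is linear in dimension $|\mathcal F|$, through the features $(f(x))_{f\in\mathcal F}$. The same limit therefore holds for finite classes.

## 4 Sequential Regret Lower Bounds

We now give problems in which parallel learning is much easier than sequential learning.

**Theorem 4.** *In each part, the upper bound holds for all $T\ge1$ and $P\ge2$, and the lower bound holds for all $N\ge2$.*

1. *There is a problem with $R=1$ such that*
$$V(T,P)=O\big(P+\sqrt{TP}\big),\qquad V(N,1)=\Omega(N/\log N).$$

2. *Let $n\ge1$, let $H\ge2$ be a power of two, and let $R\le1$ satisfy $16R^2\log(H/2)\le1$. There is a problem with $\log|\mathcal F|=O(n\log(nH))$ and $\mathrm{poly}(nH)$ actions such that*
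$$V(T,P)=O\big(P+H\log(nH)\big),\qquad V(N,1)\ge\tfrac25\min\{N,nH\}.$$

3. *For $n\ge2$ there is a linear problem with $d=O(n\log n)$ and $\mathrm{snr}=\mathrm{poly}(n)$ such that*
$$V(T,P)=O(P),\qquad V(N,1)\ge\tfrac25\min\{N,n\}.$$

*The lower bounds hold even for i.i.d. contexts from a known distribution, which depends on $N$ only in part 1.*

All three problems use matched pairs. Any two contexts, equal or not, share a *site* at which measurements can be made. One measurement at a site is masked by an unknown local effect. Two measurements cancel that effect and reveal information about the best action. The master sees both contexts and chooses their common site. A sequential learner must make its first measurement before it knows which context will follow.

To express this as a speed-up, let $T_P(\varepsilon)=\min\{T:V(T,P)\le\varepsilon TP\}$. Theorem 1 loses a constant factor in accuracy, so we compare two constant accuracy levels, with the stricter one imposed on the parallel learner.

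**Corollary 1.** *There are constants $\varepsilon_0\in(0,1/3)$ and $C$ such that the following holds for all $P\ge2$ and $\Lambda\ge C\log P$. Over problems with $R\le1$ and $1+\log|\mathcal F|\le\Lambda$,*

$$
\frac{P\Lambda}{\log^2(P\Lambda)}\ \lesssim\ \sup\frac{T_1(1/3)}{T_P(\varepsilon_0)}\ \lesssim\ P\Lambda .
$$

*Proof.* For the upper bound, apply Theorem 1 with $T=T_P(\varepsilon_0)$. Take $\delta$ and $\varepsilon_0$ to be small constants and $N$ a large constant multiple of $\Lambda TP$. Then $V(N,1)\le N/3$.

For the lower bound, apply Theorem 4(2) with $H\in[P,2P)$, $R=1/(4\sqrt{\log H})$, and $n$ a small constant multiple of $\Lambda/\log(P\Lambda)$. Then $T_1(1/3)>nP$ and $T_P(\varepsilon_0)=O(\log(nP))$. ∎

The examples also show how far the other reductions can be improved.

- Part 1 is within a factor $\sqrt{\log N}$ of the largest sequential regret that Theorem 2 permits.
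- Part 2 with $H=2$ and $R=1$ separates $O(\log n)$ parallel queries from $\Omega(n)$ sequential queries. The exponential in Theorem 2 is therefore necessary.
- Part 3 shows that, for constant $P$ and $\eta$, the burn-in of Theorem 3 is optimal up to logarithms.

## 5 Conclusions

When processors receive different contexts, the sequential minimax regret is not a lower bound on the parallel one. The speed-up can exceed $P$ by a factor of order $\log|\mathcal F|$, up to logarithms, and by no more. For linear rewards the excess disappears after a burn-in.

Our examples are built for the purpose, and we do not claim such gains for the usual unit-ball linear model. We have not determined whether the factor $P$ in Theorem 3 is necessary, or the exact dependence on $K$. It is also open whether Theorem 3 extends to contexts chosen in response to observed rewards.

## A Proofs for Section 2

Fix an environment and an algorithm $\mathcal A$ whose worst-case expected regret is at most $V$, where $V>V(T,P)$. The theorems follow by letting $V\downarrow V(T,P)$.

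Let $\mathbb P$ be the law of Algorithm 1. Let $\mathbb Q$ be its law when the simulated rewards are instead drawn from the true distribution $p_\star(\cdot\mid x)=\mathsf N(f_\star(x),R^2)$. For densities $p,p'$, write $h(p,p')=1-\int\sqrt{pp'}$. Recall that $h\le\mathrm{KL}/2$, that $\mathrm{TV}\le\sqrt{2h}$, and that $h$ is subadditive over products.

*Proof of Theorem 1.* Set

$$
J=\lceil8\log(1/\delta)\rceil,\qquad n=\lceil N/J\rceil,\qquad\kappa=\lceil\max\{512\Lambda,\ n/(TP)\}\rceil .
$$

Run Algorithm 1 for $n$ steps with $m=\kappa P$. Use the posterior predictive forecaster for the uniform prior on a smallest $(R/\sqrt N)$-cover $\mathcal F_0$ of $\mathcal F$.

The product of the forecasts equals the mixture likelihood. This is at least $1/|\mathcal F_0|$ times the likelihood of the cover element nearest $f_\star$. Hence

$$
\sum_{i\le n}\mathbb E_{\mathbb P}\,\mathrm{KL}\big(p_\star(\cdot\mid x_i)\,\|\,\hat p_i(\cdot\mid x_i)\big)\le\log|\mathcal F_0|+\frac n{2N}\le\Lambda .
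$$

Let $h_t$ be the value of $h$ between the simulated and true reward laws at the $t$-th replay. A proposed action is played with probability $1/P$ and replayed with probability at most $1/m$. By subadditivity,

$$
\mathbb E_{\mathbb P}\sum_th_t\le\frac Pm\cdot\frac\Lambda2\le\frac1{1024}.
$$

By Lemma 1 below and Markov's inequality, the regret exceeds $4\kappa V$ with $\mathbb Q$-probability at most $1/4$. Lemma 2 with $c=1/128$ bounds the $\mathbb P$-probability by $\frac14+\frac18+\frac18=\frac12$.

Now apply Lemma 3 with $\rho=4\kappa V$, and note that $J\kappa\lesssim N/(TP)+\Lambda\log(1/\delta)$. ∎

*Proof of Theorem 2.* Run Algorithm 1 with $m=\lceil N/T\rceil$ and the constant forecast $\mathsf N(0,R^2)$. Let $E$ be the event that its regret is at most $2mV/P$. Lemma 1 gives $\mathbb Q(E)\ge1/2$.

Each simulated reward multiplies the second moment of $d\mathbb Q/d\mathbb P$ by at most $e^{1/R^2}$. By Cauchy–Schwarz, $\mathbb P(E)\ge e^{-TP/R^2}/4$. So among $J$ independent runs, at least one satisfies $E$ with probability at least $1-1/N$.

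These runs never use real rewards, so they can serve as $J$ experts. For any fixed table of rewards in $[0,1]$, EXP3 over the experts or EXP4 over the actions has expected regret $O(\sqrt{N\min\{J,K\}\log J})$ against the best expert (Auer et al., 2002).

To apply this, draw one noise variable per step in advance, common to all actions. Clip the rewards at $\pm(1+2R\sqrt{\log N})$ and rescale. With probability at least $1-1/N$, no clipping occurs. The two exceptional events contribute $O(1)$ regret. ∎

### A.1 Supporting Lemmas

**Lemma 1.** *Under $\mathbb Q$, the expected regret of Algorithm 1 over at most $mT$ steps is at most $mV/P$.*

*Proof.* Pad the context sequence to length $mT$. The replayed indices can be drawn in advance. Given them, $\mathcal H$ is a true run of $\mathcal A$ on a fixed array, so its expected regret is at most $V$.

Let $\Delta_i$ be the total regret of the batch proposed at step $i$. The index replayed in a block is independent of that block's batches. Hence the expected regret of $\mathcal H$ is $\sum_i\mathbb E\Delta_i/m$. That of the played actions is $\sum_i\mathbb E\Delta_i/P$. ∎

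The next lemma is a weak form of adaptive Hellinger subadditivity (see Foster et al., 2021).

**Lemma 2.** *Suppose two processes $\mathbb P,\mathbb Q$ have the same transition kernels except at finitely many designated steps. At the $t$-th such step, let $h_t$ be the value of $h$ between their kernels, a function of the past. For every event $E$ and every $c\in(0,1)$,*

$$
\mathbb P(E)\le\mathbb Q(E)+\sqrt{2c}+\frac1c\,\mathbb E_{\mathbb P}\sum_th_t .
$$

*Proof.* Let $\mathbb Q'$ use the kernel of $\mathbb Q$ while $h_1+\dots+h_t\le c$, and that of $\mathbb P$ afterwards. The corresponding values $h'_t$ for the pair $\mathbb P,\mathbb Q'$ sum to at most $c$ on every path.

Consider the process whose kernels are the normalized geometric means of those of $\mathbb P$ and $\mathbb Q'$. Under it, the expectation of $\prod_t(1-h'_t)$ equals $1-h(\mathbb P,\mathbb Q')$. Hence $h(\mathbb P,\mathbb Q')\le c$, and $\mathrm{TV}(\mathbb P,\mathbb Q')\le\sqrt{2c}$.

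The measures $\mathbb Q'$ and $\mathbb Q$ agree on the event $G=\{\sum_th_t\le c\}$. Thus $\mathbb P(E\cap G)\le\mathbb Q(E)+\sqrt{2c}$. Markov's inequality bounds $\mathbb P(G^c)$. ∎

The last lemma eliminates base algorithms by comparing their rewards, as is common in model selection (Pacchiano et al., 2020).

**Lemma 3.** *Let $\delta\in[1/N,1/2]$, $J=\lceil8\log(1/\delta)\rceil$ and $n=\lceil N/J\rceil$. Suppose a sequential algorithm has regret at most $\rho$ with probability at least $1/2$ in every environment of length $n$. Then*

$$
V(N,1)\lesssim J\rho+(1+R)\sqrt N\log(1/\delta)+\delta N .
$$

*Proof.* Pad the sequence to $n$ stages of $J$ steps, and start $J$ copies of the algorithm. In each stage, assign the steps to the copies by a uniformly random bijection. A live copy plays its own step. The step of an eliminated copy is played using the rule that a uniformly random live copy had at the start of the stage, and its reward is discarded.

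Let $D=C(1+R)\sqrt{n\log(1/\delta)}$ for a large constant $C$. After each stage, eliminate every copy whose total reward trails that of the best live copy by more than $\rho+3D$.

For the analysis, let eliminated copies continue unobserved on their assigned contexts. Given the bijections, the copies are independent runs on fixed sequences. Call a copy *good* if its final regret is at most $\rho$. By Hoeffding's inequality, at least $J/4$ copies are good, except with probability $e^{-J/8}\le\delta$.

Let $\mu_b$ be the average optimal value of the contexts in stage $b$. Let $g_{b,j}\ge0$ be the expected regret of copy $j$ in that stage, given the earlier stages. Its conditional expected reward is then $\mu_b-g_{b,j}$. By the maximal Azuma inequality, except with probability $\delta$, the cumulative regret and the cumulative reward of every copy stay within $D$ of the sums of their conditional expectations.

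Suppose both events hold. Every copy has cumulative reward at most $\sum_b\mu_b+D$, and every good copy has at least $\sum_b\mu_b-\rho-2D$. So good copies are never eliminated. Comparing with a good copy shows that any surviving copy has $\sum_bg_{b,j}\le2\rho+6D$. Its last live stage adds at most $2$.

If $A_b$ is the set of live copies, the conditional expected regret actually incurred in stage $b$ is

$$
\frac J{|A_b|}\sum_{j\in A_b}g_{b,j}.
$$

On the two events, $|A_b|\ge J/4$, so these terms sum to at most $4J(2\rho+6D+2)$. Otherwise they sum to at most $2nJ$. Since $J\lesssim N$, the claim follows. ∎

## B Proof for Section 3

*Proof of Theorem 3.* Fix $\mathcal A$ and $V$ as in Appendix A. We analyze the version of Algorithm 2 that starts from $Y\sim\mathsf N(\lambda\theta,\lambda R^2I)$. The two initial laws have KL divergence at most $1/(2N^2)$. By Pinsker's inequality, this changes the expected regret by at most $1$.

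**The simulated rewards have the true law.** Let $\mathcal G$ record the coins, batches, played actions and simulated rewards so far. It does not record the real rewards. We claim that, given $\mathcal G$,

$$
Y\sim\mathsf N(W\theta,R^2W).
$$

Actions are conditionally independent of $Y$ given $\mathcal G$, so step 2 preserves the claim.

In step 3, the pair $(Y,\tilde r)$ is conditionally Gaussian, with

$$
\mathbb E\tilde r=X\theta,\qquad\mathrm{Cov}(\tilde r)=R^2I,\qquad\mathrm{Cov}(Y,\tilde r)=R^2X^\top .
$$

So $\tilde r$ has the true reward law. Moreover, $Y-X^\top\tilde r$ is independent of $\tilde r$ and has law $\mathsf N(W'\theta,R^2W')$, where $W'=W-X^\top X$. This proves the claim.

**Non-exploratory steps before halting.** The exploratory steps, and the value $U_i$ of $U$ after step $i$, depend only on the contexts. Given the replay coins, $\mathcal H$ is therefore an initial segment of a true run of $\mathcal A$ on a fixed array. We include in this segment the batch of a failed replay, if there is one. Its expected regret is at most $V$.

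Each proposed action enters this segment with probability $q$ and is played with probability $1/P$. These steps thus contribute at most $V/(qP)=(1+\eta)V$.

**Exploratory steps.** Each multiplies $\det U$ by at least $1+u$, and $\det U\le\lambda^d(1+N^3\mathrm{snr})^d$ throughout. There are at most $(2d/u)\log(1+N^3\mathrm{snr})$ such steps.

**Failure.** We use the method of Ahlswede and Winter (2002). Fix $i$, and multiply all actions by the deterministic matrix $U_i^{-1/2}$. Since $U$ only increases, every action proposed up to step $i$ now has squared norm at most $u$.

For a non-exploratory step $j\le i$ begun before halting, let $G_j$ be the sum of $xx^\top$ over its batch and let $b_j\in\{0,1\}$ be its replay coin. Set $Z_j=b_jG_j-x_jx_j^\top$. For all other steps set $Z_j=0$. Failure at step $i$ implies $\lambda_{\max}(\sum_{j\le i}Z_j)\ge1$.

We have $\|Z_j\|\le Pu$ and $Z_j^2\preceq2Pu\,(b_jG_j+x_jx_j^\top)$. Given the past and the batch,

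$$
\mathbb EZ_j=-\eta qG_j,\qquad\mathbb EZ_j^2\preceq6Pu\,qG_j .
$$

Since $\beta Pu=\eta/6\le1$, it follows that

$$
\mathbb Ee^{\beta Z_j}\preceq I+\beta\,\mathbb EZ_j+\beta^2\,\mathbb EZ_j^2\preceq I .
$$

Iterating the Golden–Thompson inequality $\mathrm{tr}\,e^{A+B}\le\mathrm{tr}(e^Ae^B)$ gives $\mathbb E\,\mathrm{tr}\exp(\beta\sum_{j\le i}Z_j)\le d$. By Markov's inequality and a union bound over $i$, failure has probability at most $Nde^{-\beta}=1/(2N)$.

**Steps after the last replay.** The number $\tau$ of coins needed for $T$ successes has mean $(1+\eta)N$ and variance at most $4TP^2$. Using $(y-a)_+\le y^2/(4a)$ for $a>0$, we get

$$
\mathbb E(N-\tau)_+\le\frac{\mathrm{Var}\,\tau}{4\eta N}\le\frac P\eta .
$$

Every step has regret at most $2$. Adding the contributions proves the theorem. ∎

## C Proofs for Section 4

### C.1 Masked Probes

Index the contexts by positive integers. Let $s$ be a hidden binary string, and write $\chi_v(s)=(-1)^{\langle v,s\rangle}$ for a finitely supported binary vector $v$.

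A *site* is a triple $e=(\{c,c'\},v,k)$, where $c,c'$ are possibly equal contexts and $k\in[H']$. It has two actions $(e,0)$ and $(e,1)$, called *probes*. Both probes belong to the contexts $c$ and $c'$, and to no others. A *mask* $w$ maps sites to $\{0,\pm1\}$, and

$$
f_{s,w}(e,0)=\tfrac12w(e),\qquad f_{s,w}(e,1)=\tfrac12w(e)\chi_v(s).
$$

Call $w$ *$H$-balanced* if, for each $(\{c,c'\},v)$, the fraction of indices $k$ with $w(e)\ne0$ lies in $[\frac3{4H},\frac5{4H}]$. Every context also contains all the *guesses*, which are actions labelled by binary strings.

**Lemma 4 (Decoding).** *Suppose $w$ is $H$-balanced, $R\le1$ and $16R^2\log(H/2)\le1$. On any array of contexts, $P\ge2$ processors can recover the first $\ell$ bits of $s$ with probability at least $1-\delta$, using $O(P+H(\ell+\log(1/\delta)))$ queries.*

*Proof.* Pair up the processors. A pair with contexts $c,c'$ draws $v\in\{0,1\}^\ell$ and $k$ uniformly, and plays the two probes at $e=(\{c,c'\},v,k)$. From the rewards $r,r'$ it computes $y=\psi(r)\psi(r')$, where $\psi(r)=\mathrm{sign}(r)\mathbf 1\{|r|>1/4\}$.

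Since $\psi$ is odd,

$$
\mathbb E[y\mid e]=\tau^2w(e)^2\chi_v(s),\qquad\tau=\Pr(-3/4<R\xi<1/4)\ge1/3 .
$$

Thus $\mathbb E[y\chi_v(z)]\ge3\tau^2/(4H)$ when $z$ is the true prefix. For any other $z\in\{0,1\}^\ell$, the sign $\chi_v(s)\chi_v(z)$ averages to zero over $v$. Balance then gives $\mathbb E[y\chi_v(z)]\le\tau^2/(4H)$. Also,

$$
\mathbb Ey^2\le\frac5{4H}+\Pr(|R\xi|>1/4)^2\le\frac5{4H}+e^{-1/(16R^2)}\le\frac4H .
$$

After $m$ pairs, output the $z$ maximizing $\sum y\chi_v(z)$. By Bernstein's inequality and a union bound, the error probability is at most $2^{\ell+1}e^{-\Omega(m/H)}$. Collecting $m$ pairs takes at most $3m+P$ queries. ∎

**Lemma 5 (Hiding).** *Draw independently a uniform string $s$, i.i.d. symmetric mask values, and i.i.d. uniform contexts from $[M]$. Let $I$ be a set of $\ell$ coordinates. Suppose each guess $z$ is either* short, *with mean not depending on $s_I$, or* long, *with mean zero unless $z_I=s_I$. Within $N$ steps, a sequential learner plays a long guess with $z_I=s_I$ with probability at most $N^2/M+N2^{-\ell}$.*

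*Proof.* Consider a modified experiment in which long guesses have mean zero and every probe uses a fresh mask value. By symmetry of the mask, its transcript is independent of $s_I$. A matching long guess therefore has probability at most $N2^{-\ell}$.

Each site belongs to at most two contexts. The context at step $i$ thus contains a previously probed site with probability at most $2(i-1)/M$. These probabilities sum to at most $N^2/M$.

The original and modified experiments can be coupled to agree until one of these two events occurs. ∎

### C.2 Proof of Theorem 4(1)

Take infinitely many contexts and $H=H'=1$. Allow all $s\in\{0,1\}^{\mathbb N}$ and all masks with values $\pm1$. The guesses are the strings whose length is a power of two, and

$$
f_{s,w}(z)=(1-1/|z|)\,\mathbf 1\{z\text{ is a prefix of }s\}.
$$

The optimal value in every context is $1$.

For the upper bound, put $N=TP$ and choose a power of two $\ell\in[\sqrt N,2\sqrt N)$. Apply Lemma 4 with $\delta=1/N$, and then play the recovered prefix. The expected regret is $O(P+\ell+\log N+N/\ell)=O(P+\sqrt N)$.

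For the lower bound, let $M=100N^2$ and let $\ell$ be the least power of two that is at least $\log_2(100N)$. Apply Lemma 5 with $I=\{\ell+1,\dots,2\ell\}$, taking the guesses of length at most $\ell$ as short. With probability at least $0.98$, the learner never plays a correct prefix longer than $\ell$. On this event every step has regret at least $1/\ell$. ∎

### C.3 Proof of Theorem 4(2)

Set $M=100(nH)^2$, $\ell=\lceil\log_2(100nH)\rceil$ and $H'=1600HM^22^\ell$. Use the contexts $[M]$. Let $s$, $v$ and the guesses range over $\{0,1\}^\ell$, with $f_{s,w}(z)=\mathbf 1\{z=s\}$. There are $\mathrm{poly}(nH)$ actions.

Let $\nu$ put mass $1/(2H)$ on each of $\pm1$, and the rest on $0$. Identify the sites with distinct elements of a binary field of size $\mathrm{poly}(nH)$. Evaluate a uniformly random polynomial of degree less than $110n$ at these elements, and map the values to $\{0,\pm1\}$ with law $\nu$. This gives a $110n$-wise independent mask.

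By Chebyshev's inequality and a union bound, this mask fails to be $H$-balanced with probability at most $M^22^\ell\cdot16H/H'=0.01$. Let $\mathcal F$ consist of all $f_{s,w}$ with $w$ a balanced mask of this form. Then $\log|\mathcal F|=O(n\log(nH))$.

**Upper bound.** Apply Lemma 4 with $\delta=1/2$, and play the resulting guess on all processors. Let $A_k$ be the sum of $r-1/2$ over the first $k$ of these plays. If $A_k\le-1$ at the end of a round, start again.

If the guess is correct, $e^{-A_k}$ is a supermartingale. The guess is then abandoned with probability at most $1/e$. If it is wrong, $\Pr(A_k>-1)\le e^{1/2-k/8}$, so it is abandoned after $O(P)$ queries in expectation.

The expected number of attempts is therefore $O(1)$. Each has expected regret $O(P+H\ell)$.

**Lower bound.** It suffices to treat $N\le nH$. If the mask were i.i.d. with law $\nu$, Lemma 5 would show that the learner never plays $s$ with probability at least $0.98$. We transfer this to the polynomial mask by inclusion–exclusion, following Even et al. (1992).

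Fix $s$, the contexts, the noise and the learner's randomness. The learner is now a decision tree that reads at most $nH$ mask values. Consider a leaf specifying $a\le100n$ nonzero values and $b\le nH$ zeros. Under both mask laws, its nonzero values have probability $(2H)^{-a}$. Given these values, the others are $10n$-wise independent.

By the Bonferroni inequalities, both conditional probabilities of the $b$ zeros lie between the inclusion–exclusion sums of orders $10n-1$ and $10n$. These sums are the same under both laws. The two probabilities therefore differ by at most

$$
\binom b{10n}H^{-10n}\le(e/10)^{10n}\le0.01\cdot4^{-n}\le0.01\,(1-1/H)^b .
$$

So each such leaf keeps at least $99\%$ of its probability under the i.i.d. law. Under that law, the leaves with $a>100n$ have total probability at most $0.01$, by Markov's inequality.

Now average over the fixed randomness. With probability at least $0.95$, the polynomial mask is balanced and the learner never plays $s$. On this event every step has regret at least $1/2$. ∎

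### C.4 Proof of Theorem 4(3)

Use $M=100n^2$ contexts, with one site $e=\{c,c'\}$ for each pair of possibly equal contexts. There are unit vectors $\phi_e\in\mathbb R^{d'}$, with $d'=O(n\log n)$, such that any $n$ of them form a matrix with least singular value at least $1/2$. This is the restricted isometry property of random sign matrices (Baraniuk et al., 2008).

Set

$$
J=100n,\qquad\sigma^2=\frac1{1600d'},\qquad\gamma=\frac\sigma{100J\sqrt n},\qquad R=\frac\gamma{10},\qquad g=\gamma\,(1,2,\dots,J).
$$

Let $\mathbf e_1,\dots,\mathbf e_J$ be the standard basis of $\mathbb R^J$. Context $c$ contains the guesses $(\mathbf e_j,0)$ for $j\in[J]$. It also contains the probes $(ag,\phi_e)$ for $a\in\{0,1\}$ and $e\ni c$. The parameter set is

$$
\Theta=\{(\mathbf e_s,w):s\in[J],\ \|w\|\le1/4\}.
$$

Guess $s$ has mean $1$, and all other means lie in $[-1/2,1/2]$. Both $L$ and $S$ are at most $\sqrt2$, so $\mathrm{snr}=\mathrm{poly}(n)$.

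**Upper bound.** Two processors play the two probes at their common site. The difference of their rewards has law $\mathsf N(\gamma s,2R^2)$, so rounding recovers $s$ with probability at least $1/2$. The restart procedure of Section C.3 gives regret $O(P)$.

**Lower bound.** Let $N\le n$. Draw $s$ and the contexts uniformly, and draw $w\sim\mathsf N(0,\sigma^2I)$. Stop the experiment, before the reward is revealed, when the learner selects guess $s$ or revisits a site. In the reference experiment with parameter $(0,w)$, stopping has probability at most $n/J+n^2/M=0.02$.

Fix $s$ and compare the two stopped experiments. Only probe rewards contribute to their KL divergence. Given the past, a probe reward is Gaussian with the same variance in both experiments. The difference of its two means depends only on the probes selected.

Along a path with probes $(a_ig,\phi_{e_i})$ at distinct sites, the conditional divergences therefore sum to $\frac12\mu^\top\Sigma^{-1}\mu$, where

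$$
\mu_i=a_i\gamma s,\qquad\Sigma=\sigma^2\big(\langle\phi_{e_i},\phi_{e_j}\rangle\big)_{i,j}+R^2I\succeq\frac{\sigma^2}4I .
$$

This sum is at most $2n\gamma^2J^2/\sigma^2=2\cdot10^{-4}$. By the chain rule and Pinsker's inequality, the true experiment stops with probability at most $0.03$.

By Markov's inequality, $\Pr(\|w\|>1/4)\le0.01$. So with probability at least $0.96$, the parameter lies in $\Theta$ and every step has regret at least $1/2$. ∎
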